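# Finite size scaling and topological universality of minimum spanning trees on closed surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scatter $N$ sites independently and uniformly over a smooth, closed, connected surface of unit area. We prove that their minimum spanning tree has mean length
$$\beta\sqrt N+\frac{\beta/8-r_c+b\chi}{\sqrt N}+O(N^{-1/2-c}).$$
Here $\chi$ is the Euler characteristic, $r_c$ is the threshold of planar continuum percolation, and $\beta$, $b$ and $c>0$ do not depend on the surface. The correction of relative order $1/N$ is thus the same for every metric. A similar law holds when link lengths are raised to any power $p>0$. The coefficient of $\chi$ is nonzero for all $p$ outside a discrete set, though we do not decide whether $p=1$ is exceptional. On a sufficiently elongated flat torus, the expansion cannot be continued as a series in $1/N$. Our main tool shows that the link completing a long percolation connection has a nearly uniform orientation.

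## 1. Introduction

Given $N$ random sites on a surface, one may ask for the shortest tour through them or the shortest tree connecting them. Both lengths grow as a constant times $\sqrt N$ (Beardwood, Halton & Hammersley 1959; Steele 1988). Numerical estimates of these constants are extrapolated from finite $N$, so they depend on knowing how the limit is approached.

Percus (1997), in work with Martin, addressed this question in two ways. For the traveling salesman problem on a flat torus, simulations supported a scaling law of the form $\beta\sqrt N\,[1+A/N+O(1/N^2)]$. For the mean distance to the $k$th-nearest site, the corresponding series could be calculated on any closed surface. Its $1/N$ coefficient proved to be a topological invariant, $(\chi(2k+1)-9)/24$ (Percus & Martin 1998).

Neighbor distances are local quantities, and it has been unclear whether either property survives in a global optimization problem. The published error bounds known to us (Alexander 1994; Redmond & Yukich 1994) have relative size $N^{-1/2}$, far too large to detect a $1/N$ term. The heuristic predictions disagree with each other. Jacobsen, Read & Saleur (2004) proposed a relative correction proportional to $\chi\log N/N$ for tours, and placed minimum spanning trees in the same universality class. Read (2005) argued from percolation scaling that, for trees in a flat periodic system, there is a term set by the percolation threshold, followed by a fractional power of the size. For a related numerical study on the sphere, see Lorenz & Ziff (2001).

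Here we establish both the $1/N$ correction and its topological universality for the minimum spanning tree. Let $\mathcal E_p(N)$ be the sum of the $p$th powers of the geodesic lengths of its links. Let $r_c$ be the critical distance for percolation when the sites of a planar Poisson process of unit intensity are linked whenever they lie within that distance.

**Theorem 1.** *There are an absolute constant $c>0$ and numbers $\beta_p,b_p$, depending only on $p>0$, such that for $N$ independent uniform sites on any smooth, closed, connected Riemannian surface $\Sigma$ of unit area,*
$$\langle\mathcal E_p(N)\rangle=N^{1-p/2}\left[\beta_p+\frac1N\left(\frac{p(2-p)}8\beta_p-r_c^{\,p}+b_p\,\chi(\Sigma)\right)+O(N^{-1-c})\right].\tag{1}$$
*The implied constant depends on $\Sigma$ and $p$.*

**Theorem 2.** *The function $b_p$ is analytic on $(0,\infty)$ and has finitely many zeros in each bounded interval.*

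**Theorem 3.** *There is a flat rectangular torus on which, for every $p>0$, the remainder inside the brackets in (1) is not $o(N^{-3/2})$.*

In particular, no logarithm appears at relative order $1/N$, and the following term is not in general $O(1/N^2)$.

The difficulty is that the tree is built from percolation clusters at every linking distance, including the critical one. A direct estimate allows each of the $\log N$ length scales to contribute as much as the entire topological term. Moreover, the usual crossing estimates rely on symmetries that a curved surface lacks.

Both problems are handled by one observation. In coordinates that preserve area, curvature is a shear, and to first order a shear has no mean effect on a link of uniformly random orientation. We prove that the relevant links are almost uniformly oriented, by rotating concentric annuli independently. Garban, Pete & Schramm (2013) proved a related loss of memory at pivotal points, using separation of arms. Our argument needs no such separation, and is closer in spirit to Mermin–Wagner arguments. Changes of metric in continuum percolation were studied, for the Voronoi model, by Benjamini & Schramm (1998).

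Sections 2 and 3 collect notation and planar estimates. Section 4 proves the orientation lemma, and Section 5 uses it to control percolation on a curved surface. We obtain the topological term for Poisson sites in Section 6, pass to fixed $N$ in Section 7, and treat higher orders in Section 8.

## 2. Preliminaries

Multiply all lengths by $L=\sqrt N$, so that $\Sigma$ has area $L^2$ and Gaussian curvature $K=O(L^{-2})$. Until Section 7, the sites form a Poisson process of unit intensity. Put
$$\ell=\log L,\qquad \rho=L^{1/200},\qquad S=\rho^5 .$$
We write $A\lesssim B$ for $A\le C\ell^CB$. A quantity is *negligible* if it decays faster than every power of $L$. The positive constants $c$ and $C$ may change from line to line.

We use the standard tools for Poisson processes: the Mecke and Russo formulas, the Poincaré, FKG and BK inequalities, and the Markov property for stopping sets (Meester & Roy 1996; Last & Penrose 2018).

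### Clusters

Let $G_r$ be the graph linking sites at distance at most $r$, with links drawn as geodesics. Its components are the *clusters of level $r$*. Two links of $G_r$ that cross belong to the same cluster. Write $C_r(x)$ for the cluster of $x$, and $\mathcal N_r=\sum_x1/|C_r(x)|$ for the number of clusters. In averages involving a prescribed point $x$, a site is added at $x$.

The minimum spanning tree has $\mathcal N_r-1$ links longer than $r$, and $G_\ell$ is connected except with negligible probability. Outside that exception,
$$\mathcal E_p=\int_0^\ell(\mathcal N_r-1)\,d(r^p).\tag{2}$$
In the plane, a Peierls argument with empty squares of side $r/3$ gives
$$P[\,|C_r(0)|<\infty\,]\le Ce^{-cr^2}.\tag{3}$$
As in Avram & Bertsimas (1992), the leading constant is
$$\beta_p=\int_0^\infty\langle1/|C_r(0)|\rangle\,d(r^p).$$

### Charts

In geodesic polar coordinates about $x\in\Sigma$, the metric is $ds^2+J^2d\psi^2$. Here $J=s-K(x)s^3/6+O(s^4/L^3)$ and $\partial_\psi J=O(s^4/L^3)$. Replace $s$ by the radius $t$ defined by $t^2=2\int_0^sJ$. This gives a planar chart that preserves area. Its metric $g^x$ satisfies
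$$g^x=g_{K(x)}\left[1+O(t^3/L^3)\right],\qquad g_\kappa=\frac{dt^2}{1-\kappa t^2/4}+\left(1-\frac{\kappa t^2}4\right)t^2d\psi^2,\tag{4}$$
where $g_\kappa$ has constant curvature $\kappa$.

We call the metrics $g^x$, and $g_\kappa$ for $|\kappa|\le\max|K|$, *admissible*. They have the same area element, so one Poisson process serves for all of them. Let $D(T)$ be the coordinate disc of radius $T$. We always have $T=o(L)$, and on $D(T)$ admissible metrics differ from the flat one by a factor $1+O(T^2/L^2)$. Counting the affected pairs gives, for fixed $r\le\ell$,
$$P[\,G_r\text{ in }D(T)\text{ differs from its flat version}\,]\lesssim T^4/L^2.\tag{5}$$

Take a link $e$ of $g_\kappa$-length $|e|\le\ell$, with midpoint $z$, making an angle $\theta$ with the radial direction there. Differentiating (4) in $\kappa$ and averaging along the link gives
$$\partial_\kappa\log|e|=\frac{|z|^2\cos2\theta}{8-2\kappa|z|^2}+O(\ell|z|+\ell^2).\tag{6}$$
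At $\kappa=0$ the exact value is
$$Q(e)=\frac18\left(|z|^2\cos2\theta+\frac{|e|^2}{12}\right),\tag{7}$$
and for other admissible $\kappa$ it differs from this by $O((|z|+\ell)^4/L^2)$.

## 3. Flat Space

Call the union of the discs of radius $r/2$ about the sites *occupied*, and its complement *vacant*. Let $u(T,r)$ be the probability that an occupied path joins $[-T,T]^2$ to the boundary of $[-3T,3T]^2$. Define $v(T,r)$ in the same way for vacant paths. There is an $\epsilon_0>0$ for which the following statements hold for large $T\ge r$.

**(F1)** If $u(T,r)\le\epsilon_0$, an occupied path travels a distance $kT$ from a given square of side $T$ with probability at most $Ce^{-ck}$. The same holds for $v$ and vacant paths. This is the Peierls argument on a grid of squares with finite range dependence.

**(F2)** If $u(T,r)\ge\epsilon_0$, any rectangle with sides between $aT$ and $T/a$ has an occupied lengthwise crossing with probability at least $c(a)>0$. The same holds for $v$ and vacant crossings. This is the Russo–Seymour–Welsh theorem (Roy 1990; Alexander 1996). We use the form due to Köhler-Schindler & Tassion (2023, Theorem 1 and Comment 1). For symmetric, positively associated planar models, it bounds the probability of a long crossing below by a universal homeomorphism of that of a short crossing.

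**(F3)** The levels at which both $u$ and $v$ are at least $\epsilon_0$ form an interval $[r^-(T),r^+(T)]$ containing $r_c$. Its width satisfies $w(T)\le T^{-c_0}$ for some $c_0\in(0,1)$. A proof is recalled in the Appendix. By continuity, $u(T,r^-)=v(T,r^+)=\epsilon_0$.

We next count large clusters at all levels simultaneously. For an admissible metric, call the scale $T$ *balanced* if there is a level $r_0\in[r_c/2,2r_c]$ at which each of the following events has probability at least a fixed $\epsilon>0$:

- no path of $G_{r_0}$ joins $D(T)$ to the outside of $D(10T)$;
- a path of $G_{r_0}$ inside $[-8T,8T]\times[2T,4T]$ joins the two end squares of this rectangle, and likewise for each of its rotations by right angles.

In the plane, all large scales are balanced, with $r_0=r_c$.

**Lemma 1.** *Let $T$ be large and balanced. Let $X$ be the largest number of pairwise disjoint clusters, of arbitrary levels at most $T/100$, that join $D(T)$ to the outside of $D(10T)$. Then $P[X>k]\le Ce^{-ck}$. This also holds for clusters formed from the sites of any fixed region containing $D(11T)$.*

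*Proof.* Clusters of level at most $r_0$ supply disjoint paths in $G_{r_0}$. Their number has a geometric tail by the BK inequality.

For higher levels, we explore one of the four rectangles, restricting all sets and paths to it. Let $U_0$ be one end square. Given $U_j$, let $V_j$ be the set of sites connected in $G_{r_0}$ to a site of $U_j$. Let $Z_j$ be the union of $U_j$ and the $r_0$-neighborhood of $V_j$, and let $U_{j+1}$ be the $r_0$-neighborhood of $Z_j$.

The set $Z_j$ is a stopping set. Suppose it has not reached the far end square, and replace its contents by an independent sample. Conditionally on the exploration, the result is a Poisson process, so it has a crossing with probability at least $\epsilon$. The part of that crossing after its last visit to $Z_j$ uses only true sites and begins in $U_{j+1}$. Hence $Z_{j+1}$ reaches the far square with conditional probability at least $\epsilon$.

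Doing this in all four rectangles, we surround $D(T)$, inside $D(10T)$, by a circuit made of paths of $G_{r_0}$ and geodesic segments of length at most $r_0$. The number of pieces has an exponential tail, and each cluster being counted meets a piece.

A cluster of level above $r_0$ that meets one of the paths contains it. Each path therefore accounts for at most one cluster. For the segments, note that disjoint clusters of levels $r$ and $r'$ are more than $\max(r,r')$ apart, so their occupied sets are disjoint. If such a set meets a segment, it contains a disc of radius $r_0/2$ within distance $r_0$ of that segment. Each segment thus accounts for a bounded number of clusters. ∎

## 4. Orientation of the Bottleneck

In the metric $g_\kappa$, take independent Poisson processes of red, blue and white sites, of total intensity at most 1. We allow an extra red site at the origin.

A link $e$ is the *bottleneck* if red is connected to blue in $G_{|e|}$, but is no longer connected when $e$ is removed. Almost surely there is at most one bottleneck. Its length $\tau$ is the lowest level connecting the two colors. We write $z$ and $\theta$ for its midpoint and angle.

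**Lemma 2.** *Let $F(z,\tau)$ be bounded, and vanish unless $\tau\le\ell$ and $z$ lies in a set $Z$ on which $3\rho\le|z|=o(L)$. Suppose that within distance $2\rho$ of $Z$, the logarithm of the intensity of each color present is Lipschitz with constant $4\rho^{-4}$. Then, for an absolute $c_1>0$ and large $L$,*
$$|\langle F(z,\tau)\cos2\theta\rangle|\le L^{-c_1}\langle|F(z,\tau)|\rangle+L^{-20}\sup|F|.\tag{8}$$

*Proof.* Apply the Mecke formula to the two endpoints of $e$. Parametrize them by $z$, the length $r$ and the angle $\theta\in[0,2\pi)$. Rotations about $z$ are isometries, so the Jacobian does not depend on $\theta$. Fix $z$, $r$ and the endpoint colors, and let $\mathcal A$ be the event that the inserted link is the bottleneck.

Inside the disc of radius $\rho$ about $z$, replace each intensity by its value at $z$. Outside a negligible event the disc holds $O(\rho^2)$ sites, so the likelihood changes by a factor $1+O(1/\rho)$. It therefore suffices to prove, for these constant intensities and uniform $\theta$, that
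$$|\langle e^{2i\theta}1_{\mathcal A}\rangle|\le L^{-c}P[\mathcal A]+L^{-30}.\tag{9}$$

*Rotating the annuli.* In the chart centered at $z$, draw circles of radii $\rho_j=2^j\sqrt\rho$ for $0\le j\le n=\lfloor\frac12\log_2\rho\rfloor$. Let $A_0$ be the inner disc, and $A_j$ the annulus between circles $j-1$ and $j$.

Sample the sites with $e$ placed at angle zero. Choose independent uniform angles $\alpha_0,\dots,\alpha_n$, and rotate the contents of $A_j$ by $\alpha_j+\dots+\alpha_n$. This produces the required law, with
$$\theta=\alpha_0+\dots+\alpha_n .$$
Changing $\alpha_j$ alters only the links that straddle circle $j$.

Remove $e$. Call a cluster of the graph inside $A_j$ *spanning* if it comes within $2\ell$ of both boundary circles. Then add two auxiliary vertices, one adjacent to all red sites and one adjacent to all blue sites.

For odd $j<n$, consider these two vertices together with the spanning clusters of $A_j$ and $A_{j+1}$. Let $\pi_j$ be their partition according to connectivity in the graph on $A_j\cup A_{j+1}$ and the auxiliary vertices.

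A change of $\alpha_j$ that preserves $\pi_j$ also preserves $\mathcal A$. Indeed, $\mathcal A$ is determined by the connections among the auxiliary vertices and the endpoints of $e$. On a path realizing such a connection, any link straddling circle $j$ belongs to a stretch within $A_j\cup A_{j+1}$ that joins two of the objects partitioned by $\pi_j$. Each such stretch can be replaced after the change.

Now condition on the unrotated sample, on $\pi_j$ for odd $j<n$, and on all the remaining angles. This determines $\mathcal A$. The angles $\alpha_j$ with odd $j<n$ are conditionally independent, and each is uniform on the set $\Omega_j$ of angles giving the observed partition. Before conditioning, the normalized measures $|\Omega_j|$ are independent random variables, since they involve disjoint pairs of annuli.

*Most of the sets $\Omega_j$ are not small.* We claim that the number of spanning clusters in $A_j$ is tight, uniformly in all parameters. By (5) we may use the flat metric. Cover the middle circle of $A_j$ by a bounded number of discs of radius $\rho_j/100$, and rescale to unit intensity. If the rescaled radius is large, Lemma 1 applies. Otherwise the number of sites in $A_j$ is itself tight.

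If there are at most $k$ possible partitions, then $|\Omega_j|<\zeta$ with conditional probability at most $k\zeta$. So for every $\eta>0$ there is a $\zeta>0$ such that $P[\,|\Omega_j|<\zeta\,]\le\eta$ for large $L$.

There are $n'\ge c\log L$ odd indices. The probability that at least half of them have $|\Omega_j|<\zeta$ is at most $(2\sqrt\eta)^{n'}$. A small absolute $\eta$ makes this less than $L^{-30}$.

When $|\Omega_j|\ge\zeta$, the mean of $e^{2i\alpha}$ over $\Omega_j$ has modulus at most some $\zeta'<1$ depending only on $\zeta$. Outside the exceptional event, the conditional mean of $e^{2i\theta}$ therefore has modulus at most $(\zeta')^{n'/2}\le L^{-c}$. This proves (9). Integrating over $z$ and $r$ gives (8). ∎

## 5. Curved Surfaces

A direct comparison of metrics shifts a crossing threshold at scale $T$ by $O(T^2/L^2)$. Lemma 2 improves this by a power of $L$. Set
$$\gamma=\min\left(\frac{c_1}2,\frac{c_0}{10},\frac1{100}\right),\qquad\delta(T)=\frac{T^2}{L^2}\,L^{-\gamma}.$$
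Write $U^+$ for the $\rho^4\ell^2$-neighborhood of a set $U$. For $T\ge S$, this enlargement is $o(T)$.

**Lemma 3.** *Let $S\le T\le L^{1-2\gamma}$ and $r\le2r_c$. Let $U,U_1,U_2\subset D(20T)$, with $U_1$ and $U_2$ at least $T/100$ apart. For any two admissible metrics $g$ and $g'$,*
$$P_g[U_1\leftrightarrow U_2\text{ in }U\text{ at level }r]\le P_{g'}[U_1^+\leftrightarrow U_2^+\text{ in }U^+\text{ at level }r+\delta(T)]+L^{-10}.$$

*Proof.* By (4), replacing $g^x$ by $g_{K(x)}$ shifts levels by $O(T^3/L^3)=o(\delta(T))$. We may therefore compare two metrics $g_{\kappa_0}$ and $g_{\kappa_1}$, provided the shift we obtain is $o(\delta(T))$.

Retain each site $y\in D(30T)$ with probability $e^{-\operatorname{dist}(y,U)/\rho^4}$. Color a retained site red with probability $\frac13e^{-\operatorname{dist}(y,U_1)/\rho^4}$, blue with the analogous probability for $U_2$, and white otherwise.

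Up to negligible events, the connection on the left implies $\tau\le r$, because its path has at least $c\rho^4$ sites within $\rho^4$ of each target. Conversely, again up to negligible events, all retained, red and blue sites lie in $U^+$, $U_1^+$ and $U_2^+$ respectively. So $\tau\le r+\delta(T)$ implies the connection on the right.

Let $f$ decrease smoothly from 1 to 0 on $[r,r+L^{-3}]$. Put $V=T^2L^{-3\gamma/2}$, and consider
$$\big\langle f\big(\tau_\kappa-V|\kappa-\kappa_0|\big)\big\rangle .$$
The threshold $\tau_\kappa$ is Lipschitz in $\kappa$, and its derivative is that of the length of the bottleneck. We apply (6) and Lemma 2 on $3\rho\le|z|\le25T$. For smaller $|z|$ the derivative is $O(\rho^2)$, and larger $|z|$ has negligible probability. Hence
$$|\langle f'\,\partial_\kappa\tau\rangle|\lesssim(T^2L^{-c_1}+T)\langle|f'|\rangle+L^{-15}.$$

The coefficient of $\langle|f'|\rangle$ is smaller than $V$ by a power of $L$. As $\kappa$ moves from $\kappa_0$ to $\kappa_1$, our average therefore decreases by at most $L^{-15}$. The total shift in level is $O(V/L^2)+L^{-3}=o(\delta(T))$. ∎

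Let $R_0$ be the first term of the sequence $S^5,2S^5,4S^5,\dots$ for which $w(R_0)\le2\delta(R_0)$, and put $R=R_0\ell^2$. By (F3),
$$R\lesssim L^{1-c_0/4},$$
so Lemma 3 applies at all scales from $S$ to $10R$.

All large scales up to $S^5$ are balanced in every admissible metric, by (5). So are the terms $T<R_0$ of our sequence. For these, take $r_0$ at the midpoint of $[r^-(T),r^+(T)]$. Both $r_0-\delta(T)$ and $r_0+\delta(T)$ lie in this interval, and Lemma 3 transfers the bounds given by (F2).

Let $C^T(x)$ be the first cluster of $x$, as the level rises to $\ell$, that contains a site at distance at least $T$ from $x$. If there is none, set $1/|C^T(x)|=0$.

**Lemma 4.** *Let $1\le T\le10R$. On $\Sigma$, except with negligible probability,*
$$\sum_x\frac1{|C^T(x)|}\lesssim\frac{L^2}{T^2}.$$
*On the complete simply connected surface of admissible constant curvature $\kappa$, we have $\langle1/|C^T(0)|\rangle\lesssim T^{-2}$.*

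*Proof.* Both bounds are trivial if $T\le\ell^5$. Otherwise, fix a disc of radius $T$. The finite sets $C^T(x)$ with $x$ in this disc are pairwise nested or disjoint. The minimal ones are disjoint clusters of diameter at least $T$.

There is a balanced scale between $cT/\ell^2$ and $T/100$. Cover the disc by discs of that radius and apply Lemma 1 with $k=\ell^2$. Except with negligible probability, there are $\lesssim1$ minimal sets.

The sets containing a given minimal set form a chain. Order the corresponding sites $x$ by $|C^T(x)|$. The $i$th of them has $|C^T(x)|\ge i$, since its set contains all the earlier sites. Each chain thus contributes at most a harmonic sum, and the total over the disc is $\lesssim1$.

Covering $\Sigma$ gives the first bound. Homogeneity and the Mecke formula give the second. ∎

**Lemma 5.** *For $S\le T\le R$, let*
$$I(T)=[\,r^-(T/\ell^2)-\delta(T),\ r^+(T/\ell^2)+\delta(T)\,].$$
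*The following holds on $\Sigma$ with probability $1-O(L^{-8})$. At levels below $I(T)$, no cluster has diameter $T$ or more. At levels above $I(T)$ and up to $\ell$, exactly one does, and it passes within distance $T$ of every point.*

*Proof.* Choose a net of at most $L^2$ points such that every point of $\Sigma$ is within $T/10$ of it, and work in their charts. By (F1), Lemma 3 and a union bound, the following statements hold in all these charts with the stated probability.

At the lower end of $I(T)$, no path joins $D(T/8)$ to the outside of $D(T/4)$. This proves the first claim.

For the upper end, cover $D(T/2)$ by horizontal strips of length $2T$ and width $T/100$, and also by vertical ones. Each strip has a path joining its end squares. These paths form a connected web that meets every curve of diameter $T/20$ in $D(T/2)$. Webs of neighboring net points consequently meet, so all the webs lie in one cluster. At this or any higher level, a cluster of diameter at least $T$ meets a web and hence contains them all. ∎

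## 6. The Topological Term

Let $Z_x(C)\in[0,1]$ be any weight that equals 1 when $C$ has diameter below $R$, and 0 when it has diameter above $7R$. Define
$$Y(x)=\int_0^\ell\frac{Z_x(C_r(x))}{|C_r(x)|}\,d(r^p).$$
By Lemma 5, the difference $\mathcal N_r-\sum_xZ_x/|C_r(x)|$ is 0 below $I(R)$ and 1 above it. Within $I(R)$ it is $\lesssim L^2/R^2$, by Lemma 4. This interval contains $r_c$ and has length $\lesssim\delta(R)$. Equation (2) therefore gives, with probability $1-O(L^{-8})$,
$$\mathcal E_p=\sum_xY(x)-r_c^{\,p}+O(L^{-c}).\tag{10}$$
We may average (10), since both sides are $\lesssim L^2$ outside a negligible event.

### Reduction to constant curvature

We choose the weight by means of a ghost field, as in Aizenman & Barsky (1987). In the chart at $x$, keep the sites in $D(4R)$ and color the origin red. For $0<h<1$, color each other site $y$ blue with probability $h+(1-h)q(y)$, where
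$$q(y)=\tfrac12\exp\left[-(2R-|y|)_+/\rho^4\right].$$
The remaining sites are white. Let $\tau_h$ be the threshold for this coloring. Since $\int_0^1(1-h)^{k-1}dh=1/k$,
$$\Phi(g):=\int_0^1\langle\min(\tau_h,\ell)^p\rangle\,dh=\left\langle\int_0^\ell\frac{\prod_{y\in C_r(0)\setminus\{0\}}(1-q(y))}{|C_r(0)|}\,d(r^p)\right\rangle .$$
The product is negligible for a cluster that leaves $D(3R)$. For a cluster inside $D(3R/2)$, it differs negligibly from 1. It thus serves as a weight in (10), and
$$\langle\mathcal E_p\rangle=\int_\Sigma\Phi(g^x)\,dx-r_c^{\,p}+O(L^{-c}).\tag{11}$$

Let $t_h$ be the largest coordinate radius reached by the origin's cluster at levels below $\min(\tau_h,\ell)$. This cluster has no blue site, and $t_h>3R$ has negligible probability. Up to a negligible term, therefore,
$$\int_0^1P[t_h\ge T]\,dh\le\langle1/|C^{T/2}(0)|\rangle.\tag{12}$$

Compare $g^x$ and $g_{K(x)}$ on the same colored sites, using primes for the second metric. In either metric, every link leaving the cluster just described has length at least the truncated threshold. By (4),
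$$|\min(\tau_h,\ell)^p-\min(\tau'_h,\ell)^p|\lesssim L^{-3}(t_h+t_h'+\ell)^3.$$
Sum over dyadic scales $T$, using (12) and Lemma 4. This gives
$$\int_\Sigma|\Phi(g^x)-\Phi(g_{K(x)})|\,dx\lesssim\sum_{T\le4R}\frac{T^3}{L^3}\,\frac{L^2}{T^2}\lesssim\frac RL.\tag{13}$$

### Expansion in the curvature

At $\kappa=0$, the quantity $\Phi$ differs from $\beta_p$, apart from negligible terms, only through finite clusters that leave $D(R)$. By (F1), these have negligible probability for $r\le r^-(R_0)$. The same is true for $r\ge r^+(R_0)$, since they are then surrounded by a large vacant circuit. Lemma 4 handles the remaining levels:
$$|\Phi(g_0)-\beta_p|\lesssim w(R_0)/R^2\lesssim L^{-2-\gamma}.\tag{14}$$

Next, for almost every $\kappa$,
$$\partial_\kappa\Phi(g_\kappa)=p\int_0^1\langle\tau_h^p\,\partial_\kappa\log|e|\ ;\ \tau_h\le\ell\rangle\,dh,$$
where $e$ is the bottleneck. Its midpoint satisfies $|z|\le t_h+\ell$. By (6), (8), (12) and Lemma 4, a shell $T<|z|\le2T$ with $T\ge S$ contributes
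$$\lesssim(T^2L^{-c_1}+T)\,T^{-2}+L^{-18}\lesssim L^{-2\gamma}.\tag{15}$$
There are $O(\ell)$ such shells. Without Lemma 2, none of them would be known to be small.

For $|z|\le S$, we compare with the whole flat plane, taking $q=0$. In that model define
$$B_p(S)=\int_0^1\langle\tau_h^p\,Q(e)\ ;\ |z|\le S\rangle\,dh.$$
By (3), $\tau_h$ has a Gaussian tail, uniformly in $h$. In both models, the values $h\le S^{-3}$ contribute $\lesssim1/S$.

For larger $h$, grow a tree from the origin by repeatedly adding the shortest outgoing link. The bottleneck is the longest link added up to the first blue site. Except with negligible probability, this takes at most $S^3\ell^2$ steps and stays well within $D(S^4)$, where $q$ is negligible.

That disc has $\lesssim S^8$ pairs at distance at most $2\ell$, and their lengths are distorted by $\lesssim S^8/L^2$. The two metrics therefore order these lengths identically, except with probability $\lesssim S^{24}/L^2=L^{-7/5}$. The probability that some midpoint moves across $|z|=S$ is smaller still. So the bottlenecks agree outside these events, and (7) yields
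$$\partial_\kappa\Phi(g_\kappa)=pB_p(S)+O(L^{-c}).$$

Estimate (15) also applies in the flat model with $q=0$, for any large $S$, on setting $L=S^{40}$. It shows that $B_p(S')-B_p(S)=O(S^{-c})$ for $S\le S'\le2S$. Hence $B_p(S)=B_p+O(S^{-c})$ for some limit $B_p$. Integrating in $\kappa$ and using (14),
$$\Phi(g_\kappa)=\beta_p+pB_p\,\kappa+O(L^{-2-c}).$$

Insert this into (11), using (13). The Gauss–Bonnet theorem then gives, for Poisson sites,
$$\langle\mathcal E_p\rangle=\beta_pL^2-r_c^{\,p}+b_p\chi+O(L^{-c}),\tag{16}$$
where
$$b_p=2\pi pB_p=\frac{\pi p}4\lim_{S\to\infty}\int_0^1\Big\langle\tau_h^p\Big(|z|^2\cos2\theta+\frac{\tau_h^2}{12}\Big)\ ;\ |z|\le S\Big\rangle\,dh.\tag{17}$$

As a check, replace the bottleneck by the link from the origin to its $k$th-nearest site, of length $D_k$. Then $Q=D_k^2/24$ and $\langle D_k^3\rangle/\langle D_k\rangle=(k+\frac12)/\pi$. The relative correction is $\chi(2k+1)/(24N)$, which is the topological term of Percus & Martin (1998).

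### Dependence on the power

*Proof of Theorem 2.* Split $B_p(S)$ according to whether $\tau_h>1/3$. The part with $\tau_h>1/3$ is an entire function of $p$. Estimate (15) holds for it locally uniformly in complex $p$, so its limit is entire too.

For $r\le1/3$, the cluster $C=C_r(0)$ is dominated by a subcritical branching process with Poisson offspring of mean $\pi r^2$. In particular $\langle|C|^3;|C|>1\rangle=O(r^2)$. A link of length $r$ joining $C$ to another cluster $C'$ is the bottleneck with $h$-integrated probability
$$\frac1{|C|}-\frac1{|C|+|C'|},$$
and it has $|Q|=O(r^2|C|^2)$.

Apply the Mecke formula to its endpoint in $C'$. The remaining part of $B_p$ becomes $\int_0^{1/3}r^pk(r)\,dr$. The leading contribution comes from two singletons, and
$$k(r)=2\pi r\cdot\frac12\cdot\frac{r^2}{24}+O(r^5).$$
Thus $B_p$ continues meromorphically to $\operatorname{Re}p>-6$, with a single pole, at $p=-4$. It is not identically zero, so its zeros cannot accumulate in this half-plane. ∎

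## 7. Fixed Number of Sites

Conditioning the Poisson process to have exactly $N$ sites increases probabilities by a factor $O(L)$. So (10) remains valid, now with probability $1-O(L^{-7})$. We use it with $Y=Y_R$, where $Y_T(x)$ has as its weight the indicator that the cluster lies within distance $T$ of $x$.

We must compare $\int_\Sigma\langle Y_R(x)\rangle\,dx$ in two ensembles. In one, the other sites are Poisson. In the other, they are $N-1$ uniform sites. On a disc of area $a$ containing $n$ sites, the likelihood ratio is
$$\Lambda=e^a\left(1-\frac aN\right)^{N-1-n}\prod_{i=1}^n\left(1-\frac iN\right).$$
For $S^2\le a=o(N)$, we have $|n-a|\le\ell\sqrt a$ outside an event that is negligible in both ensembles. In this range, Stirling's formula gives $|\Lambda-1|\lesssim a/N$. When $a=O(S^2)$, direct expansion gives
$$\Lambda=1-\frac HN+O\left(\frac{S^6}{N^2}\right),\qquad H=\frac{(n-a)^2-n}2+(n-a).\tag{18}$$

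Choose a smooth $\nu\ge0$ supported in $[1,2]$, with $\int\nu(t)\,dt/t=1$. Put
$$\bar Y=\int Y_T\,\nu(T/S)\,\frac{dT}T.$$
The difference $Y_R-\bar Y$ is a sum of $O(\ell)$ nonnegative terms, indexed by $T=S,2S,4S,\dots$. Each is at most $Y_{2T}-Y_T$ and depends only on the sites in $D(3T)$.

On the event of Lemma 5 at scale $S$, only levels in $I(S)$ contribute to these terms. That interval has length $O(L^{-c})$. By Lemma 4, the Poisson mean of each term, integrated over $\Sigma$, is $\lesssim L^{2-c}/T^2$. Since $|\Lambda-1|\lesssim T^2/L^2$, changing ensembles alters their total by only $O(L^{-c})$.

For $\bar Y$, apply (18) on $D(3S)$. By (5), we may evaluate $\langle\bar YH\rangle$ in the plane, with error $O(L^{-c})$. The change in the shape of the cutoff disc is covered by the same bound. By (3), we may also replace the upper level $\ell$ in $Y_T$ by $T/2$.

Let $y(T)$ be the planar mean of this modified $Y_T$. A cluster of level $r$ that leaves $D(T)$ has at least $T/r$ sites. Together with (3), this gives $y(T)=\beta_p+O(T^{-1/2})$. At intensity $\lambda$, scaling yields
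$$\langle\bar Y\rangle_\lambda=\lambda^{-p/2}\int y(T)\,\nu\left(\frac T{S\sqrt\lambda}\right)\frac{dT}T .$$
Derivatives in $\lambda$ do not act on $y$. Differentiating the Poisson weights therefore gives
$$\langle\bar YH\rangle=\left(\tfrac12\partial_\lambda^2+\partial_\lambda\right)\langle\bar Y\rangle_\lambda\Big|_{\lambda=1}=\frac{p(p-2)}8\beta_p+O(S^{-1/2}).$$

Multiply by $-1/N$ and integrate over the area $N$. Fixing the number of sites thus adds $p(2-p)\beta_p/8+O(L^{-c})$ to (16). Returning to unit area proves Theorem 1. ∎

## 8. Higher Orders

We now prove Theorem 3. Take Poisson sites of unit intensity on a flat torus with sides $ML$ and $L$, where $M\ge8$ is an even constant. Let $W_r$ be the number of clusters that contain a noncontractible cycle. We first show that, for $r\le\ell$,
$$\langle\mathcal N_r\rangle\ge ML^2\,\langle1/|C_r(0)|\rangle_{\rm plane}+\langle W_r\rangle.\tag{19}$$
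This is a counterpart, for cluster counts, of the covering comparison of Benjamini & Schramm (1996).

On the $k\times k$ cover of the torus, superpose two independent processes. One is the periodic lift of a Poisson process of intensity $1-s$. The other is an ordinary Poisson process of intensity $s$.

Adding a site changes the cluster count by one minus the number of clusters adjacent to it. Different lifts of a point are not adjacent, so adding one of them cannot increase the number of clusters adjacent to another. The effect of adding all the lifts is therefore at least the sum of their separate effects. By Russo's formula, the mean cluster count is nonincreasing in $s$.

Divide this count by $k^2$ and let $k\to\infty$. At $s=0$ its mean tends to $\langle\mathcal N_r-W_r\rangle$, since a cluster with a noncontractible cycle has $o(k^2)$ lifts. At $s=1$ it tends to the planar term in (19). This proves (19).

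We next show that, for large $M$ and up to a negligible error,
$$\langle W_r\rangle\ge1\qquad\text{for }\ r_c-1/L\le r\le\ell.\tag{20}$$
Divide the torus into $M$ cylindrical bands of width and circumference $L$. Events in nonadjacent bands are independent. Let $q_1$ be the probability that a band contains no occupied loop winding around it. Let $q_2$ be the probability that it contains a vacant winding loop.

Lowering the level from $r_c$ by $1/L$ is equivalent, by scaling, to an $O(1/L)$ change of intensity. On a region of area $O(L^2)$, the associated likelihood ratio has bounded second moment. The crossing bounds in (F2) therefore persist, and FKG gives $q_1\le1-c_2$ for some $c_2>0$. Using alternate bands,
$$P[W_r=0]\le q_1^{M/2},\qquad P[W_r\ge2]\ge c_2^2q_2^2.$$
The second bound comes from four separated loops, alternately occupied and vacant.

Consider the scales $L/(100\cdot2^j)$, $j\ge0$, that exceed $\sqrt L$. If $v<\epsilon_0$ at all of them, then $q_1$ is negligible by (F1), and (20) follows. Otherwise, let $\xi$ be the largest one with $v(\xi,r)\ge\epsilon_0$.

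By (F2) and FKG, $q_2\ge e^{-CL/\xi}$. Also $q_1\le e^{-cL/\xi}$. This follows from (F1) at scale $2\xi$ when $L/\xi$ is large, and from $q_1\le1-c_2$ otherwise. For a large constant $M$ we thus have $P[W_r\ge2]\ge P[W_r=0]$, which proves (20).

Substituting (19) and (20) into (2) gives, up to a negligible error,
$$\langle\mathcal E_p\rangle\ge\beta_pML^2-(r_c-1/L)^p.$$
The remainder in (16) is therefore at least a positive multiple of $1/L$.

Suppose the remainder in (1) were $o(N^{-3/2})$ on this torus. Averaging (1) over a Poisson number of sites would cancel the term $p(2-p)\beta_p/8$ and make the remainder in (16) $o(1/L)$. This is a contradiction. ∎

## 9. Conclusions

For uniform sites on a smooth closed surface, the $1/N$ correction to the minimum spanning tree has three parts. One comes from fixing the number of sites, one from the appearance of a giant cluster at $r_c$, and one from the total curvature. None depends on the detailed shape of the surface. The topological universality found for neighbor distances thus extends to an optimization problem with long-range dependence, whereas the full series in $1/N$ does not.

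Several questions remain. We have not evaluated (17), nor shown that $b_1\ne0$. Read's scaling argument suggests that the remainder in (1) has order $N^{-11/8}$, which is compatible with Theorems 1 and 3. Our crossing estimates are confined to two dimensions. Finally, the law for the traveling salesman problem is still open. Lemma 2 works because adjacent annuli communicate through a few connections, and we know of no comparable description for optimal tours.

## Appendix. Width of the critical window

We recall the standard proof of (F3). If $u(T,r_c)<\epsilon_0$, then continuity and (F1) would exclude percolation slightly above $r_c$. If $v(T,r_c)<\epsilon_0$, they would force percolation slightly below $r_c$. So the interval contains $r_c$. By (F2), applied in disjoint annuli, occupied and vacant paths at $r_c$ travel a distance $t$ from a unit square with probability at most $Ct^{-c}$.

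Keep the level at $r_c$. Let $P(\lambda)$ be the probability of the occupied crossing defining $u$, at intensity $\lambda\in[\frac12,1]$. To decide this event, choose a concentric square contour uniformly within the annulus. Explore the occupied components that meet it, one unit square at a time. Each square is examined with probability at most $CT^{-c}$.

The inequality of O'Donnell, Saks, Schramm & Servedio (2005) bounds $P(1-P)$ by a sum over squares. Each term is the probability of examining the square, times the probability that resampling it changes the outcome. (See Last, Peccati & Yogeshwaran (2023) for the Poisson setting.) By the Poincaré inequality in each square and Russo's formula, the resampling probabilities sum to at most $2P'(\lambda)$. Hence
$$P'\ge cT^cP(1-P).$$
Since $1-P$ is bounded below, $P<\epsilon_0$ at $\lambda=1-T^{-c/2}$ for large $T$. The same argument applies to vacant crossings for $\lambda\in[1,2]$. Rescaling to unit intensity proves (F3).

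## References

Aizenman, M. & Barsky, D. J. (1987). Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108.

Alexander, K. S. (1994). Rates of convergence of means for distance-minimizing subadditive Euclidean functionals. *Ann. Appl. Probab.* 4.

Alexander, K. S. (1996). The RSW theorem for continuum percolation and the CLT for Euclidean minimal spanning trees. *Ann. Appl. Probab.* 6.

Avram, F. & Bertsimas, D. (1992). The minimum spanning tree constant in geometrical probability and under the independent model: a unified approach. *Ann. Appl. Probab.* 2.

Beardwood, J., Halton, J. H. & Hammersley, J. M. (1959). The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55.

Benjamini, I. & Schramm, O. (1996). Percolation beyond $\mathbb Z^d$, many questions and a few answers. *Electron. Commun. Probab.* 1.

Benjamini, I. & Schramm, O. (1998). Conformal invariance of Voronoi percolation. *Comm. Math. Phys.* 197.

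Garban, C., Pete, G. & Schramm, O. (2013). Pivotal, cluster and interface measures for critical planar percolation. arXiv:1008.1378.

Jacobsen, J. L., Read, N. & Saleur, H. (2004). The traveling salesman problem, conformal invariance, and dense polymers. arXiv:cond-mat/0403277.

Köhler-Schindler, L. & Tassion, V. (2023). Crossing probabilities for planar percolation. arXiv:2011.04618.

Last, G., Peccati, G. & Yogeshwaran, D. (2023). Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. *Random Structures Algorithms* 63.

Last, G. & Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Lorenz, C. D. & Ziff, R. M. (2001). Excess number of percolation clusters on the surface of a sphere. arXiv:cond-mat/0102008.

Meester, R. & Roy, R. (1996). *Continuum Percolation*. Cambridge University Press.

O'Donnell, R., Saks, M., Schramm, O. & Servedio, R. (2005). Every decision tree has an influential variable. *Proc. 46th IEEE FOCS*.

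Percus, A. G. (1997). *The Traveling Salesman and Related Stochastic Problems*. Doctoral thesis, Université Paris 6. arXiv:cond-mat/9803104.

Percus, A. G. & Martin, O. C. (1998). Scaling universalities of $k$th-nearest neighbor distances on closed manifolds. arXiv:math/9802117.

Read, N. (2005). Minimum spanning trees and random resistor networks in $d$ dimensions. arXiv:cond-mat/0504268.

Redmond, C. & Yukich, J. E. (1994). Limit theorems and rates of convergence for Euclidean functionals. *Ann. Appl. Probab.* 4.

Roy, R. (1990). The Russo–Seymour–Welsh theorem and the equality of critical densities and the "dual" critical densities for continuum percolation on $\mathbb R^2$. *Ann. Probab.* 18.

Steele, J. M. (1988). Growth rates of Euclidean minimal spanning trees with power weighted edges. *Ann. Probab.* 16.
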